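# Accurate Inference of the $\mathcal L_2$-Gain Needs Almost All the Identification Data for Time-Varying Polynomial Systems with Amplitude-Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods estimate the $\mathcal L_2$-gain or the shortage of passivity of a system in the hope of using less data than identification would. We bound the possible saving for causal, time-varying, $L$-Lipschitz polynomial systems of any fixed degree $p\ge2$, with amplitude-bounded inputs on a horizon $n$. As $n\to\infty$, estimating either quantity to within $\varepsilon<L$ takes, in the worst case, a fraction between $1-C(\varepsilon/L)^{c}$ and $1-(\varepsilon/L)^2/257$ of the data that determine the system exactly. Here $c>0$ is absolute and $C$ depends only on $p$. Thus, as $n\to\infty$ and then $\varepsilon/L\to0$, the ratio of the cost of inference to the cost of identification tends to one. This holds for randomized adaptive algorithms with noise-free data, even if they may measure arbitrary linear functionals of the system. For linear systems and such measurements, the ratio tends to zero.

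## I. Introduction

The small gain theorem and the passivity theorem certify a feedback loop from a single number attached to the plant. Many methods therefore estimate this number directly from data. They include power iterations for linear systems [1], covering arguments for Lipschitz operators [2], and set-membership methods for polynomial systems [3]. It is natural to ask whether one number is cheaper to learn than a whole model.

Sharf [4] studied this question for deterministic algorithms and the class of all Lipschitz operators. He showed that gain estimation and approximation of the operator are governed by the same covering number. His lower bound hides a bump between the sampled inputs, and at equal accuracy his two complexities agree up to factors exponential in the dimension. He proposed extending the result to the shortage of passivity and to structured classes, such as polynomial systems. These need a different argument, since a nonzero polynomial cannot hide from even one random sample.

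Related lower bounds are known in other settings. For finite impulse response filters with noisy data, gain estimation saves at most a logarithmic factor over identification [5]. For matrix norms and low-rank recovery, there are bounds for non-adaptive linear measurements [6] and for few rounds of adaptivity [7]. Eigenvalue estimation can require nearly the whole matrix when the tolerated error vanishes with the dimension [8]. Recent work treats adaptive queries in tensor PCA [9] and uniform approximation of polynomials from noisy values [10]. To our knowledge, none of these works determines the leading constant for gain estimation at an accuracy independent of the dimension. That constant decides whether skipping the model saves experiments.

In this paper, we consider causal, time-varying, Lipschitz polynomial systems of fixed degree $p\ge2$ with amplitude-bounded inputs. We show that on long horizons the constant tends to one as the tolerance decreases, for both the gain and the shortage of passivity (Theorem 4). Randomization and adaptivity do not change this. Neither do adjoints and Jacobians, which a differentiable simulator might supply, if they are charged by the number of scalars returned.

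The proof has two parts. The first is a limit on the adaptive detection of a vector in Gaussian noise, which loses no constant factor. The second is a passive quadratic system which dissipates no energy on a low-rate binary code. After a small Gaussian perturbation, its shortage of passivity is essentially the maximum of nearly independent variables, one for each codeword. Raising one variable slightly above this maximum changes the shortage, but cannot be detected until almost every coefficient has been measured.

The picture behind this construction is the random energy model [11] and its relation to codes [12]. The first part builds on the conditioned second moment method [13], and uses overlap moments as in [14]. The code uses repeated multiplication along graphs to reduce bias, an idea from the theory of small-bias codes [15].

*Notation:* Signals are vectors in $\mathbb R^n$ with the Euclidean norm. We write $u_S=\prod_{i\in S}u_i$, and $\|X\|_j$ for the $L^j$ norm of a random variable. Constants $C,c>0$ depend only on the degree. The symbols $O,o,\Theta$ refer to $n\to\infty$ with all other parameters fixed. "With high probability" means with probability $1-o(1)$. For $t\le1/2$, a set of size $n$ has at most $2^{2\sqrt t\,n}$ subsets of size at most $tn$; we call this the entropy bound.

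## II. Background and Problem Formulation

Fix a degree $p$ and a horizon $n\ge2$. Let $\mathcal P$ be the space of maps $H:\mathbb R^n\to\mathbb R^n$ such that $H(u)_t$ is a polynomial in $u_1,\dots,u_t$ of degree at most $p$ with no constant term. These are the causal Volterra systems of degree $p$ with time-varying kernels. Let $\mathcal P_L$ consist of those which are $L$-Lipschitz on $[-1,1]^n$.

As in [4], the admissible inputs form a compact set not containing zero. We take
$$\mathcal U=\{u\in[-1,1]^n:\ \|u\|\ge1\}.$$
The $\mathcal L_2$-gain and the shortage of (input) passivity are
$$\|H\|=\max_{u\in\mathcal U}\frac{\|H(u)\|}{\|u\|},\qquad s(H)=\max_{u\in\mathcal U}\frac{-\langle u,H(u)\rangle}{\|u\|^2}.$$

**Definition 1.** A *sample* is a value $H(u)$ at a chosen input $u\in\mathcal U$. A *measurement* is the value at $H$ of a chosen linear functional on $\mathcal P$. An $N$-query algorithm takes at most $N$ samples (the *sampling model*) or at most $N$ measurements (the *measurement model*). Each query, and the output, is a measurable function of the previous answers and of an independent random seed.

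**Definition 2.** In either model, $\mathcal N_{\mathcal L_2}(\varepsilon,L)$ is the least $N$ for which some $N$-query algorithm estimates $\|H\|$ to within $\varepsilon$, with probability at least $2/3$, for every $H\in\mathcal P_L$. We define $\mathcal N_{\rm pass}$ in the same way for $s(H)$, and $\mathcal N_{\rm op}$ for the task of returning an operator $H_1$ with $\|H-H_1\|\le\varepsilon$.

These requirements are weaker than the guaranteed overestimates of [4], so our lower bounds apply to those as well. The complexities depend on $\varepsilon$ and $L$ only through $\varepsilon/L$. We omit $L$ when it equals one.

The output at time $t$ has $M_t=\binom{t+p}{p}-1$ coefficients. Since $\mathcal U$ has nonempty interior, $H$ is determined exactly by $\mathcal N_{\rm id}$ fixed queries, where
$$\mathcal N_{\rm id}=\begin{cases}M_n\sim n^p/p!&\text{in the sampling model,}\\[2pt] \sum_{t\le n}M_t\sim n^{p+1}/(p+1)!&\text{in the measurement model.}\end{cases}$$

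**Remark 1.** In either model, for $0<\varepsilon\le1$,
$$\mathcal N_{\rm pass}(3\sqrt\varepsilon)\le\mathcal N_{\mathcal L_2}(\varepsilon)\le\mathcal N_{\rm op}(\varepsilon)\le\mathcal N_{\rm id}.\tag{1}$$
The middle inequality is the triangle inequality. For the first, let $F\in\mathcal P_1$, $\alpha=\sqrt\varepsilon$ and $H=(I-\alpha F)/2\in\mathcal P_1$. One query to $F$ answers one query to $H$. Moreover,
$$1+\alpha s(F)\le2\|H\|\le\sqrt{1+2\alpha s(F)+\alpha^2}\le1+\alpha s(F)+\alpha^2/2.$$
An $\varepsilon$-estimate of $\|H\|$ therefore determines $s(F)$ to within $2\varepsilon/\alpha+\alpha/2\le3\sqrt\varepsilon$.

**Remark 2.** For $p=1$, inference in the measurement model is much cheaper than identification. A product with $H$ or $H^\top$ costs $n$ measurements. The randomly started power method finds the largest eigenvalue of a positive definite matrix to any fixed relative error, with probability $2/3$, using $O(\log n)$ products [16]. Applying it to $I+H^\top H$ and to $2I-(H+H^\top)/2$ shows that $\mathcal N_{\mathcal L_2}$ and $\mathcal N_{\rm pass}$ are $O(n\log n)=o(\mathcal N_{\rm id})$.

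## III. Adaptive Detection of a Hidden Vector

Suppose a vector of length $\lambda$ is hidden in Gaussian noise. Measuring a fixed fraction $x$ of all directions gives it a likelihood ratio of about $e^{x\lambda^2/2}$. This should go unnoticed if there are $e^{y\lambda^2/2}$ unrelated candidates and $y>x$. The next theorem gives conditions under which adaptivity does not improve on this count.

**Theorem 1.** Fix an integer $d\ge3$ and $0<x<y\le1$. Put $\Delta=y-x$ and $\kappa=\Delta^2/800$. For each $n$, let $\theta\in\mathbb R^D$ be a random vector on a finite probability space $(\Omega,\mu)$, with $\|\theta\|=\lambda$, $\lambda^2=\Theta(n)$ and $D=\Theta(n^d)$. Let $\theta'$ be an independent copy, let $W=\langle\theta,\theta'\rangle$, and let $K$ be the power of two in $(\kappa\lambda^2/2,\kappa\lambda^2]$. Assume the following.

i) Uniformly over orthogonal projections $P$ of rank at most $xD$, the variable $\|P\theta\|^2$ has mean at most $(x+o(1))\lambda^2$ and variance $o(\lambda^4)$.

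ii) For all large $n$, there is an event $B\subseteq\Omega^2$ of probability at most $e^{-y\lambda^2/2}$ such that $W^\circ=W\mathbf 1_{B^c}$ satisfies
$$|W^\circ|\le\frac K{100},\qquad\|W^\circ\|_j\le\frac K{100}\Big(\frac jK\Big)^{d/2}\quad(2\le j\le K).$$

Let $g$ be an independent standard Gaussian vector. Consider any randomized adaptive algorithm making at most $xD$ exact linear measurements of $Y\in\mathbb R^D$. Then the laws of its output for $Y=g$ and for $Y=g+\theta$ have total variation distance $o(1)$, uniformly over algorithms.

*Proof.* **Step 1: a stopped likelihood ratio.** By conditioning on the seed, we may take the algorithm to be deterministic. By Gram–Schmidt, as in [7], we may assume that it measures along $\lfloor xD\rfloor$ orthonormal vectors. Given $\theta$, the answer along a new vector $e$ is $\langle e,\theta\rangle$ plus a fresh standard normal variable.

Replace this answer by $\lceil\lambda^2\rceil$ observations along $e/\sqrt{\lceil\lambda^2\rceil}$, each with its own standard normal noise. Their normalized sum has the law of the original answer. We obtain $T=O(n^{d+1})$ observations
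$$\omega_t=\langle v_t,\theta\rangle+g_t,$$
where $v_t$ depends on the earlier observations and $|\langle v_t,\theta\rangle|\le1$. The matrices $P_t=\sum_{i\le t}v_iv_i^\top$ increase to an orthogonal projection $P_T$ of rank at most $xD$. It suffices to compare the two laws of $\omega$.

Let $\mathbb E$ denote expectation under the null law, in which $\omega$ is standard Gaussian. For every $\vartheta\in\mathbb R^D$,
$$\Lambda_t(\vartheta)=\exp\sum_{i\le t}\Big(\langle v_i,\vartheta\rangle\omega_i-\tfrac12\langle v_i,\vartheta\rangle^2\Big)$$
is a martingale of mean one. Write $\Lambda_t=\Lambda_t(\theta)$, $\Lambda_t'=\Lambda_t(\theta')$ and $X_t=\langle\theta,P_t\theta'\rangle$. Then
$$\Lambda_t\Lambda_t'e^{-X_t}=\Lambda_t(\theta+\theta').\tag{2}$$

Let $\ell=(x+\Delta/2)\lambda^2/2$. Let $\tau$ be the first $t\le T$ with $\Lambda_t>e^\ell$, or $\infty$ if there is none. Define $\tau'$ likewise, and put
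$$\nu_t(f)=\mathbb E\int f\,\Lambda_t\Lambda'_t\,\mathbf 1_{\{\tau,\tau'\ge t\}}\,d\mu^2.$$
For every function $f\ge0$ on $\Omega^2$ and every even $j$,
$$\nu_t(e^{-X_t}f)\le\mu^2(f),\tag{3}$$
$$\nu_t(f)\le e^{\ell+1}\mu^2(f),\tag{4}$$
$$\nu_t(X_t^j)\le\nu_t(W^j).\tag{5}$$

Inequality (3) follows from (2). For (4), condition on the first $t-1$ observations, which determine the event $\{\tau,\tau'\ge t\}$. On this event, the conditional mean of $\Lambda_t\Lambda'_t$ is $\Lambda_{t-1}\Lambda'_{t-1}e^{X_t-X_{t-1}}\le e^{\ell+1}\Lambda'_{t-1}$.

For (5), put $\Gamma=\int\theta^{\otimes j}\Lambda_t\mathbf 1_{\{\tau\ge t\}}d\mu$. The two sides are $\mathbb E\|(P_t^{1/2})^{\otimes j}\Gamma\|^2$ and $\mathbb E\|\Gamma\|^2$, and $P_t^{1/2}$ is a contraction.

**Step 2: moments of the overlap.** Let $\sigma=n^{1-d/2}$. We claim that for every fixed even $j\ge0$, uniformly in $t$,
$$\nu_t(W^j)=O(\sigma^j).\tag{6}$$

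For even $j\ge2$, we have $1\le e^{j-X_t}+(X_t/j)^j$. Multiply by $W^j$ and apply (3), Cauchy–Schwarz and (5):
$$\nu_t(W^j)\le e^j\mu^2(W^j)+j^{-j}\nu_t(W^{2j}).$$
In terms of $A_j=(4/j)^j\nu_t(W^j)$, this reads
$$A_j\le(4e/j)^j\mu^2(W^j)+A_{2j}.\tag{7}$$

For $j\le K$, monotonicity in $j$ and the bound $\log z\le\sqrt z$ give
$$(12\lambda^2/j)^j\le(12/\kappa)^{\kappa\lambda^2}\le e^{\sqrt{12\kappa}\,\lambda^2}\le e^{\Delta\lambda^2/8}.$$
Since $|W|\le\lambda^2$, assumption ii) now yields
$$(4e/j)^j\mu^2(W^j)\le8^{-j}(j/K)^{j(d-2)/2}+e^{-\Delta\lambda^2/8}.\tag{8}$$
At $j=K$, we use the bound on $|W^\circ|$ outside $B$ and (4) on $B$. As $\ell-y\lambda^2/2=-\Delta\lambda^2/4$,
$$A_K\le25^{-K}\nu_t(1)+e^{1-\Delta\lambda^2/8}.\tag{9}$$

Also, $1\le e^{1-X_t}+X_t^2$, so (3) and (5) give $\nu_t(1)\le e+A_2$. Summing (7) over $j=2,4,\dots,K/2$ gives $A_2\le O(1)+25^{-K}A_2$. Since $A_2$ is finite, $\nu_t(1)=O(1)$. By (9), $A_K$ is then exponentially small in $n$.

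Now start the summation at a fixed power of two $j$. Up to exponentially small terms,
$$A_j\le K^{-j(d-2)/2}\sum_{i\ge j}8^{-i}\,i^{j(d-2)/2}=O(\sigma^j).$$
Hölder's inequality gives (6) for the other even $j$.

**Step 3: the stopped posterior has the moments of the prior.** Let $\hat\Lambda=\Lambda_{\tau\wedge T}$, which has mean one for each $\theta$. Put
$$\Gamma_j=\int\theta^{\otimes j}(\hat\Lambda-1)\,d\mu.$$
We claim that
$$\mathbb E\|\Gamma_j\|^2=o(\sigma^j),\qquad j=0,2,4.\tag{10}$$

Let $\varsigma=\tau\wedge\tau'\wedge T$. After time $\varsigma$, at least one of the two stopped martingales is constant. Optional stopping therefore gives $\mathbb E[\hat\Lambda\hat\Lambda']=\mathbb E[\Lambda_\varsigma\Lambda'_\varsigma]$. By (2), it also gives $\mathbb E[\Lambda_\varsigma\Lambda'_\varsigma e^{-X_\varsigma}]=1$.

Put $h=\sqrt\sigma$ and $i=4d+8$. Splitting according to whether $X_\varsigma\le h$,
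$$\mathbb E[\hat\Lambda\hat\Lambda']\le e^h+\sum_{t\le T}\mathbb E\big[\Lambda_t\Lambda'_t\mathbf 1_{\{\tau,\tau'\ge t\}}(X_t/h)^i\big].$$
As $W^j\ge0$, it follows that
$$\mathbb E\|\Gamma_j\|^2=\int W^j\big(\mathbb E[\hat\Lambda\hat\Lambda']-1\big)\,d\mu^2\le(e^h-1)\mu^2(W^j)+h^{-i}\sum_{t\le T}\nu_t(W^jX_t^i).$$
The first term is $o(\sigma^j)$, since $\mu^2(W^j)=O(\sigma^j)$ by ii). The second is $O(T\sigma^{j+i/2})$ by Cauchy–Schwarz, (5) and (6). Since $\sigma\le n^{-1/2}$, this proves (10).

**Step 4: stopping is unlikely.** Let $\hat{\mathbb P}$ and $\mathbb P^*$ have densities $\hat\Lambda$ and $\Lambda_T$ with respect to the product of $\mu$ and the null law. Thus $\mathbb P^*$ is the true law when $Y=g+\theta$. The two laws agree on events determined by $\theta$ and the observations up to time $\tau\wedge T$. Their distance is at most $\mathbb P^*(\tau\le T)$.

By (10) with $j=0$, the law of $\omega$ under $\hat{\mathbb P}$ is within $o(1)$ of the null law. It remains to show that $\mathbb P^*(\tau\le T)\to0$.

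Put $Q_t=\langle\theta,P_t\theta\rangle$ and $\bar Q=\int Q_T\,d\mu$. The Frobenius norm of $P_T$ is at most $\sqrt D$. Expanding the square gives
$$\Big|\int(Q_T-\bar Q)^2(\hat\Lambda-1)\,d\mu\Big|\le D\|\Gamma_4\|+2\lambda^2\sqrt D\,\|\Gamma_2\|+\lambda^4|\Gamma_0|.$$
The right side has mean $o(\lambda^4)$, by (10) and $\sqrt D\,\sigma=O(\lambda^2)$. Assumption i) and Chebyshev's inequality then give
$$\hat{\mathbb P}\big(Q_T>(x+\Delta/4)\lambda^2\big)\to0.$$
Since $Q_t$ increases with $t$, the event $\{\tau\le T,\ Q_\tau>(x+\Delta/4)\lambda^2\}$ has vanishing probability under $\hat{\mathbb P}$, and hence under $\mathbb P^*$.

Under $\mathbb P^*$, the process $\log\Lambda_t-Q_t/2$ is a centered martingale of variance at most $\lambda^2$. On the rest of $\{\tau\le T\}$, it exceeds $\Delta\lambda^2/8$ at time $\tau$. By Kolmogorov's maximal inequality, this has probability at most $64/(\Delta^2\lambda^2)\to0$. ∎

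## IV. A Passive System Which Is Lossless on a Code

We now construct a code with $2^k$ words to which Theorem 1 applies with $x$ close to one. The length $\lambda$ will exceed $\sqrt{2k\log2}$, the typical maximum of $2^k$ independent standard normal variables.

Let $d=p+1\ge3$ and fix $0<\delta\le1/20$. Put $\rho=\delta/(120d^2)$, and let $J$ be the least integer with $e^{-(2^J-1)\delta^2/2}\le\rho/4$. Set
$$q=\big\lceil(2^{J+3}/\rho)^2\big\rceil,\qquad k=\Big\lfloor\frac n{q^2+(J-1)q+2}\Big\rfloor,\qquad m=q^2k.$$
For large $n$,
$$q\le C\delta^{-8},\qquad m\ge(1-\delta)n,\qquad k\ge n/(2q^2).\tag{11}$$

Divide the time axis into the following consecutive blocks:

- a *pilot* block $\{1,\dots,k\}$;
- a *seed* block $I_0$ of size $k$;
- blocks $I_1,\dots,I_{J-1}$ of size $qk$;
- a block $I_J$ of size $m$, followed by $O(1)$ leftover times.

For $1\le j\le J$, fix a map $a:I_j\to I_{j-1}$ whose fibers have equal size. Given a permutation $\pi_j$ of $I_j$, put $b=a\circ\pi_j$ on $I_j$.

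**Definition 3.** A *codeword* is a signal $z\in\{\pm1\}^n$ which equals $1$ at the pilot and leftover times, and satisfies the *checks*
$$z_t=z_{a(t)}z_{b(t)},\qquad t\in I_1\cup\dots\cup I_J.$$

Each seed determines one codeword, and the codewords form a group under pointwise multiplication. Let $\mathcal S$ be the family of $d$-element subsets of $I_J$, and let $D=\binom md$. For a uniformly random codeword $z$, define
$$\theta=\frac\lambda{\sqrt D}\,(z_S)_{S\in\mathcal S},\qquad\lambda=(1+3\delta)\sqrt{2k\log2}.\tag{12}$$

**Proposition 1.** The permutations can be chosen so that (12) satisfies the assumptions of Theorem 1 with $x=1-9\delta$ and $y=1-8\delta$.

*Proof.* **Bias.** First choose the permutations and the seed independently and uniformly. Let $R_j$ be the mean of $z$ over $I_j$. Write $R=R_J$ and $\xi_j=R_j-R_{j-1}^2$.

Condition on the seed and on $\pi_1,\dots,\pi_{j-1}$, and put $v=z\circ a$ on $I_j$. Then
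$$|I_j|R_j=\sum_tv_tv_{\pi_j(t)}=2\sum_{t:\,v_t=1}v_{\pi_j(t)}-\sum_tv_t.\tag{13}$$
The conditional mean of $R_j$ is $R_{j-1}^2$. A sum of $r$ draws without replacement from a population in $[-1,1]$ is sub-Gaussian with variance proxy $r$ [17]. Hence $\xi_j$ has variance proxy $4/|I_j|$.

In the norm $\|X\|_\psi=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$, this gives $\|\xi_j\|_\psi\le4/\sqrt{qk}$. Similarly, $\|R_0\|_\psi\le2/\sqrt k$. Squaring is $2$-Lipschitz on $[-1,1]$, so by induction
$$|R_j-R_0^{2^j}|\le\sum_{i=1}^j2^{j-i}|\xi_i|.\tag{14}$$
In particular, $\|R_j\|_\psi=O(n^{-1/2})$ for all $j$.

Call the seed *good* if $|R_0|\le1-\delta^2/2$. By the entropy bound, it fails to be good with probability at most $2\cdot2^{-(1-\delta)k}$. Let $\tilde R=R$ for good seeds, and $\tilde R=0$ otherwise. For a good seed, $|R_0|^{2^J}\le\rho|R_0|/4$. So (14) and the choice of $q$ give $\|\tilde R\|_\psi\le\rho/\sqrt k$. By Markov's inequality, with probability at least $2/3$ over the permutations,
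$$\mathbb E_z\exp(k\tilde R^2/\rho^2)\le6.\tag{15}$$

**Coincidences.** Let $E(z)=\sum_{S\in\mathcal S}z_S$. The power sums of $z$ on $I_J$ equal $mR$ for odd exponents and $m$ for even ones. Newton's formula expresses $E$ through these power sums, with coefficients whose absolute values sum to one. It gives
$$|E(z)|\le(m|R|+\sqrt m)^d\tag{16}$$
and
$$m^{-d/2}E(z)=\frac{\mathrm{He}_d(\sqrt mR)}{d!}+O\Big(\frac{(1+\sqrt m|R|)^d}m\Big),$$
where $\mathrm{He}_d$ is the monic Hermite polynomial.

We have $\sqrt mR_{J-1}^2\to0$ in probability. Conditionally, the sum (13) for $j=J$ is an affine function of a hypergeometric variable, and has variance $m^2(1-R_{J-1}^2)^2/(m-1)$. By the central limit theorem for the hypergeometric law, $\sqrt mR$ converges to a standard normal variable. Its moments also converge, because its $\psi$-norm is bounded. The Gaussian mean of $\mathrm{He}_d^2$ is $d!$, so
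$$\mathbb E\,E(z)^2=(1+o(1))D.$$

For fixed permutations, each $z_S$ is a character of the group of codewords. Thus $\mathbb E_zz_Sz_{S'}$ is $1$ if the two characters coincide, and $0$ otherwise. It follows that the expected number of coinciding pairs $S\ne S'$ is $o(D)$. By Markov's inequality, we can fix permutations for which this number is $o(D)$ and (15) holds.

**Assumption i).** Let $P$ be an orthogonal projection. Its entries have modulus at most one, so
$$\mathbb E\|P\theta\|^2\le\frac{\lambda^2}D\big(\operatorname{rank}P+o(D)\big).$$

Flipping the $i$th seed bit flips $z$ on a fixed set $T_i$ of times in $I_J$. Here $|T_i|\le(2q)^J$, and each time belongs to at most $2^J$ of these sets. The flip replaces $\theta$ by $\theta-2\Pi_i\theta$, where $\Pi_i$ projects onto the coordinates $S$ with $|S\cap T_i|$ odd. It changes $\|P\theta\|^2$ by at most
$$4\|\Pi_i\theta\|\big(\|\Pi_iP\theta\|+\|\Pi_i\theta\|\big).$$
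We have $\|\Pi_i\theta\|^2=O(\lambda^2/n)$ and $\sum_i\Pi_i\preceq d2^JI$. The squared changes therefore sum to $O(\lambda^4/n)$. By the Efron–Stein inequality [18], the variance is $O(\lambda^4/n)$, uniformly in $P$.

**Assumption ii).** The product of two independent uniform codewords is a uniform codeword, which we again call $z$. Then $W=\lambda^2E(z)/D$. Let $B$ be the event that the seed of $z$ is not good or that $|R|>\rho$. By (15), for large $n$,
$$\mu^2(B)\le2\cdot2^{-(1-\delta)k}+6e^{-k}\le2^{-(1-2\delta)k}\le e^{-y\lambda^2/2},$$
where we used $(1-8\delta)(1+3\delta)^2\le1-2\delta$.

Let $Z=(|R|+m^{-1/2})\mathbf 1_{B^c}$. Since $m^{-1/2}\le\rho/\sqrt k$, we have $Z\le2\rho$. By (15) and the inequality $t^{i/2}\le(i/2e)^{i/2}e^t$, we also have $\|Z\|_i\le2\rho\sqrt{i/k}$ for $i\ge6$.

By (16) and $D\ge(m/d)^d$, we have $|W^\circ|\le\lambda^2(dZ)^d$. As $K\le k$, both bounds in ii) follow from
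$$\lambda^2(2\rho d^{3/2})^d\le\lambda^2(\delta/60)^3\le\kappa\lambda^2/200\le K/100.\qquad∎$$

We next realize the code by a system. Let $\bar u$ be the mean of $u$ over the pilot block, and put
$$V(u)=\sum_{t\in I_1\cup\dots\cup I_J}\Big(\frac{u_t^2+u_{a(t)}^2+u_{b(t)}^2}3-u_tu_{a(t)}u_{b(t)}\Big)+\sum_{t=1}^n\Big(\frac{\bar u^2+2u_t^2}3-\bar u\,u_t^2\Big).\tag{17}$$
By the arithmetic–geometric mean inequality, every summand is nonnegative on $[-1,1]^n$. Every summand vanishes at a codeword.

Define $H_0(u)_t$ as the sum of those terms in the monomial expansion of $V$ whose largest index is $t$, divided by $u_t$. Then $H_0$ is causal and quadratic, and $\langle u,H_0(u)\rangle=V(u)$.

**Proposition 2.** For large $n$, the system $H_0$ is $Cq^2$-Lipschitz on $[-1,1]^n$. Moreover, let $0<\eta\le1/100$, and consider the nonzero $u\in[-1,1]^n$ with $V(u)\le\eta\|u\|^2$. For each of them, the sign vector $w\in\{\pm1\}^n$ of $u$ satisfies
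$$\|u-w\|^2\le n-\|u\|^2\le4\eta n.$$
These sign vectors have at most $2^{k+6\sqrt\eta\,n}$ distinct restrictions to $I_J$.

*Proof.* Each variable occurs at most $2q+1$ times in the checks. The monomials of $V$ containing a given variable therefore have total absolute coefficient at most $C(q+n/k)\le Cq^2$. Up to a factor of two, this bounds the absolute row and column sums of the Jacobian of $H_0$ on the cube, and hence its norm.

The second sum in (17) equals
$$\tfrac13\big(n-\|u\|^2\big)\bar u^2+\tfrac13\|u\|^2(1-\bar u)(2-\bar u).$$
If $V(u)\le\eta\|u\|^2$, the last term forces $\bar u\ge1-3\eta$. The first term then forces $n-\|u\|^2\le4\eta n$. The bound on $\|u-w\|$ follows from $(1-|u_t|)^2\le1-u_t^2$.

If $w$ violates the check at $t$, then $u_tu_{a(t)}u_{b(t)}\le0$, and the corresponding summand is at least $u_t^2/3$. The number of violated checks is thus at most $3V(u)+n-\|u\|^2\le7\eta n$. The restriction of $w$ to $I_J$ is determined by its seed and by the set of violated checks. The entropy bound completes the proof. ∎

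## V. Sample Complexity Bounds

We start with the shortage of passivity in the measurement model. All the other lower bounds will follow from this case.

**Theorem 2.** Let $p\ge2$. There is $c>0$, depending only on $p$, such that for $0<\delta\le1/20$ and $0<\varepsilon\le c\delta^{59}$, in the measurement model,
$$\liminf_{n\to\infty}\frac{\mathcal N_{\rm pass}(\varepsilon)}{\mathcal N_{\rm id}}\ge1-(p+10)\delta.$$

*Proof.* Use the code of Proposition 1. For $Y\in\mathbb R^{\mathcal S}$, define $G_Y\in\mathcal P$ by
$$G_Y(u)_t=\sqrt{\frac nD}\sum_{S\in\mathcal S:\ \max S=t}Y_S\,u_{S\setminus\{t\}},\qquad\text{so that}\qquad\langle u,G_Y(u)\rangle=\sqrt{\frac nD}\sum_{S\in\mathcal S}Y_Su_S.$$

**Lipschitz constants.** Let $g$ be standard Gaussian, and consider the $d$-linear form
$$\sum_{i_1<\dots<i_d}g_{\{i_1,\dots,i_d\}}\,w^1_{i_1}\cdots w^d_{i_d},$$
with indices in $I_J$. At fixed unit vectors, it is centered Gaussian with variance at most one. Its norm is at most twice its maximum over a product of $1/(2d)$-nets of the sphere, each of size at most $(1+4d)^n$. By a union bound, the norm is at most $C\sqrt n$ with high probability.

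On that event, the Jacobian of $G_g$ on the cube has norm at most
$$\sqrt{n/D}\cdot pC\sqrt n\cdot n^{(p-1)/2}.$$
Each entry of the Jacobian of $G_\theta$ on the cube has modulus at most $\lambda n^{p-1/2}/D$. We have $D\ge(n/2d)^d$ and $\lambda^2\le n$. Hence there is $L_1\ge1$, depending only on $p$, such that $G_\theta$ is $L_1$-Lipschitz on the cube, and so is $G_g$ with high probability.

Set
$$\eta=\Big(\frac\delta{64L_1q^2}\Big)^2,\qquad\zeta=\frac\eta{L_1},\qquad\beta=\sqrt{\frac{2k\log2}n},\qquad F_Y=H_0-\zeta G_Y.$$
With high probability, $F_g$ and $F_{g+\theta}$ are $L_2$-Lipschitz, where $L_2=Cq^2$. By (11),
$$6\sqrt\eta\,n\le\delta k,\qquad4L_1\sqrt\eta\le\delta\beta/8,\qquad4\eta\le\delta/8.\tag{18}$$

**The shortage with a hidden vector.** Let $z$ be the codeword defining $\theta$. Then $V(z)=0$, and $\langle z,G_{g+\theta}(z)\rangle/\sqrt n$ equals $\lambda$ plus a standard normal variable. Since $\lambda/\sqrt n=(1+3\delta)\beta$, with high probability
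$$s(F_{g+\theta})\ge(1+2\delta)\zeta\beta.\tag{19}$$

**The shortage without it.** If $V(u)>\eta\|u\|^2$, then $-\langle u,F_g(u)\rangle\le(\zeta L_1-\eta)\|u\|^2=0$. To any other $u\in\mathcal U$ we apply Proposition 2. Its sign vector $w$ satisfies
$$|\langle u,G_g(u)\rangle-\langle w,G_g(w)\rangle|\le2L_1\sqrt n\,\|u-w\|\le4L_1\sqrt\eta\,n.$$

The variable $\langle w,G_g(w)\rangle/\sqrt n$ is standard normal, and depends on $w$ only through its restriction to $I_J$. By (18), there are at most $2^{(1+\delta)k}$ such restrictions. By a union bound, with high probability all these variables are at most $\sqrt{2(1+\delta)k\log2}$. Using $\|u\|^2\ge(1-4\eta)n$ and (18), we get
$$s(F_g)\le\zeta\,\frac{\sqrt{1+\delta}\,\beta+4L_1\sqrt\eta}{1-4\eta}\le(1+\delta)\zeta\beta.\tag{20}$$

**Conclusion.** With high probability, $F_g/L_2$ and $F_{g+\theta}/L_2$ lie in $\mathcal P_1$. After this scaling, the gap between (19) and (20) is $\delta\zeta\beta/L_2$. This is at least a constant multiple of $\delta^3q^{-7}$, and hence of $\delta^{59}$. Choose $c$ so that $2\varepsilon$ is smaller than the gap.

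A measurement of $F_Y/L_2$ is a linear measurement of $Y$ plus a known number. Suppose that $\mathcal N_{\rm pass}(\varepsilon)\le(1-9\delta)D$ for infinitely many $n$, and compare the estimate with the midpoint of the gap. The estimate exceeds the midpoint with probability at least $2/3-o(1)$ when $Y=g+\theta$, and at most $1/3+o(1)$ when $Y=g$. This contradicts Theorem 1.

Finally, (11) gives $\liminf D/\mathcal N_{\rm id}\ge(1-\delta)^d$, and $(1-9\delta)(1-\delta)^d\ge1-(p+10)\delta$. ∎

At any fixed accuracy, a small fraction of the data can in fact be saved.

**Theorem 3.** Let $p\ge1$ and $0<\varepsilon\le1$. In either model, if $\mathcal N$ is $\mathcal N_{\mathcal L_2}$ or $\mathcal N_{\rm pass}$, then
$$\limsup_{n\to\infty}\frac{\mathcal N(\varepsilon)}{\mathcal N_{\rm id}}\le1-\frac{\varepsilon^2}{257}.$$

*Proof.* Let $r=\lceil256/\varepsilon^2\rceil\le257/\varepsilon^2$, and choose a uniformly random residue class of times modulo $r$. Identify $H$ exactly on the inputs vanishing on this class. This takes $((1-1/r)^p+o(1))\mathcal N_{\rm id}$ queries. Return the maximum of the relevant ratio over such inputs in $\mathcal U$. The result never exceeds the true value.

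Let $u\in\mathcal U$ attain the true maximum. By Markov's inequality, with probability at least $3/4$, setting $u$ to zero on the chosen class moves it by at most $2\|u\|/\sqrt r\le\varepsilon\|u\|/8$. If the resulting vector has norm below one, normalize it; this moves it by at most the same amount. We obtain $u'\in\mathcal U$, vanishing on the class, with $\|u-u'\|\le\varepsilon\|u\|/4$.

For every $F\in\mathcal P_1$,
$$\Big\|\frac{F(u)}{\|u\|}-\frac{F(u')}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}\le\frac\varepsilon2.$$
Applying this to $F=H$ and to $F=I$ shows that both ratios change by at most $\varepsilon$. ∎

Together, these bounds give our main result.

**Theorem 4.** Let $p\ge2$. There is a constant $C$, depending only on $p$, such that the following holds for the class $\mathcal P_L$ on the input set $\mathcal U$, in both the sampling and the measurement model. If $0<\varepsilon<L$ and $\mathcal N$ is $\mathcal N_{\mathcal L_2}$ or $\mathcal N_{\rm pass}$, then
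$$1-C\Big(\frac\varepsilon L\Big)^{1/236}\le\liminf_{n\to\infty}\frac{\mathcal N(\varepsilon,L)}{\mathcal N_{\rm id}}\le\limsup_{n\to\infty}\frac{\mathcal N(\varepsilon,L)}{\mathcal N_{\rm id}}\le1-\frac1{257}\Big(\frac\varepsilon L\Big)^2.$$
The lower bound also holds for $\mathcal N_{\rm op}$. In particular, the ratio of any two of $\mathcal N_{\mathcal L_2},\mathcal N_{\rm pass},\mathcal N_{\rm op},\mathcal N_{\rm id}$ has lower and upper limits in $n$ which tend to one as $\varepsilon/L\to0$.

*Proof.* We may take $L=1$. The upper bound is Theorem 3.

By (1) and monotonicity in the accuracy, each of the three complexities is at least $\mathcal N_{\rm pass}(3\sqrt\varepsilon)$. Apply Theorem 2 with $\delta=(3\sqrt\varepsilon/c)^{1/59}$. In the measurement model, this gives
$$\liminf_{n\to\infty}\mathcal N(\varepsilon)/\mathcal N_{\rm id}\ge1-C\varepsilon^{1/118}.\tag{21}$$
If $\delta>1/20$, then (21) holds trivially after enlarging $C$.

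Now suppose that $N\le(1-\alpha)M_n$ samples suffice for infinitely many $n$, where $0<\alpha<1$. The functionals $H\mapsto H(u)_t$ lie in a space of dimension $M_t$. By skipping values that earlier ones determine, we can simulate the samples with at most $\sum_t\min(N,M_t)$ measurements.

For $t\ge(1-\alpha/(2p))n$, we have $M_t-N\ge(\alpha/2-o(1))M_n$. Therefore
$$\sum_tM_t-\sum_t\min(N,M_t)\ge\Big(\frac{\alpha^2}{4p}-o(1)\Big)nM_n.$$
Since $nM_n\ge\sum_tM_t$, (21) forces $\alpha^2/(4p)\le C\varepsilon^{1/118}$. This is the lower bound in the sampling model. The last statement follows because all three complexities are at most $\mathcal N_{\rm id}$. ∎

**Remark 3.** The proof of Theorem 2 uses only a comparison with a known threshold. Since $s(F+\gamma I)=s(F)-\gamma$, the threshold can be moved to zero, at most doubling the Lipschitz constant. The lower bound therefore also holds, with a different $C$, for deciding whether $s(H)\le-\varepsilon$ or $s(H)\ge\varepsilon$. That is, it holds for telling a strictly passive system from one that is not passive, with a margin on both sides.

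## VI. Conclusions and Outlook

We compared inference of the $\mathcal L_2$-gain and of the shortage of passivity with exact identification. For causal, time-varying, Lipschitz polynomial systems of fixed degree at least two, with amplitude-bounded inputs on long horizons, the fraction of data that inference saves in the worst case lies between two powers of $\varepsilon/L$. This answers two of the questions raised in [4] for this class, with a leading constant that tends to one. It also shows that the advantage which power iterations have for linear systems is lost once quadratic terms are allowed.

The result is a worst-case, asymptotic statement. The exponent $1/236$ has not been optimized, and we do not know the true power of $\varepsilon/L$. Our construction uses both the amplitude bound and the time variation of the kernels. Whether the ratio also tends to one for energy-bounded inputs, or for time-invariant Volterra systems, remains open.

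## References

[1] B. Wahlberg, M. B. Syberg, and H. Hjalmarsson, "Non-parametric methods for $L_2$-gain estimation using iterative experiments," *Automatica*, vol. 46, 2010.

[2] J. M. Montenbruck and F. Allgöwer, "Some problems arising in controller design from big data via input-output methods," in *Proc. IEEE CDC*, 2016.

[3] T. Martin and F. Allgöwer, "Data-driven inference on optimal input-output properties of polynomial systems with focus on nonlinearity measures," arXiv:2103.10306.

[4] M. Sharf, "On the sample complexity of data-driven inference of the $\mathcal L_2$-gain," arXiv:2003.00238.

[5] S. Tu, R. Boczar, and B. Recht, "Minimax lower bounds for $\mathcal H_\infty$-norm estimation," arXiv:1809.10855.

[6] Y. Li and D. P. Woodruff, "Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings," in *Proc. APPROX/RANDOM*, 2016.

[7] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281.

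[8] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[9] "Optimal observation time and query complexity for spherical tensor PCA," arXiv:2612.43030.

[10] J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae, "Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials," arXiv:2606.17319.

[11] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[12] N. Sourlas, "Spin-glass models as error-correcting codes," *Nature*, vol. 339, 1989.

[13] A. Perry, A. S. Wein, and A. S. Bandeira, "Statistical limits of spiked tensor models," arXiv:1612.07728.

[14] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[15] A. Ta-Shma, "Explicit, almost optimal, epsilon-balanced codes," in *Proc. STOC*, 2017.

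[16] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, vol. 13, 1992.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
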